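# Sample Complexity of Causal Structure with Latent Variables: Sharp Thresholds in the Cumulant Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order cumulants identify the causal relation between two confounded variables in a linear non-Gaussian model, but the resulting tests need large samples. We determine how much of this cost is unavoidable. Suppose that there are $m\ge1$ latent confounders and that every source has a standardized $k$-th cumulant of size at least $\kappa$. Put $N=\kappa^{-2/(k-2)}$. Under finite moment bounds, the minimax sample size for orienting the edge is $\Theta(\kappa^{-2})$ if $k\ge 2m+3$, $e^{\Theta(N)}$ if $k\in\{2m+1,2m+2\}$, and $e^{\Theta(N\log N)}$ if $3\le k\le2m$. For detecting the edge, the first threshold drops to $2m+2$. Hence the orders four and five used by Chen et al. (2024) for one confounder are exactly the lowest that support a polynomial guarantee. For one confounder and sources at Kolmogorov distance at least $\delta$ from the Gaussian, we also find the exact exponent: both tasks take $(1/\delta)^{(\pi/2+o(1))/\delta^2}$ samples.

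## 1 Introduction

Deciding whether two dependent variables are directly linked, or only share a hidden cause, is a basic task of causal discovery. The latent-variable linear non-Gaussian acyclic model, LvLiNGAM, makes this possible from observational data (Hoyer et al. 2008). For one confounder, Chen et al. (2024) detect the edge with cumulants of order four or more, and orient it with cumulants of order five. They assert, without a lower bound, that order five is needed for their parameter estimates. Their experiments work best at about $10^5$ samples, and they ask for tests that need fewer.

Later work has refined the identification results. Schkoda, Robeva and Drton (2024) show that for generic parameters order four already orients the edge, and that order $m+O(\sqrt m)$ handles $m$ confounders. Chen et al. (2025) give a rank criterion of order $2m+3$. Finite-sample theory comes mostly from independent component analysis (ICA). Goyal, Vempala and Xiao (2014) obtain polynomial bounds when every source has a sizeable cumulant of sufficiently high order. Sokol, Maathuis and Falkeborg (2014) study nearly Gaussian sources in square ICA, where the relevant scale is $n^{-1/2}$. Anderson et al. (2014) and Xiao et al. (2026) prove exponential lower bounds for overcomplete ICA by letting the number of sources grow. These results leave open the best sample size for a fixed small model, such as one with three sources.

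We ask two questions. 1) At which order must non-Gaussianity be guaranteed for polynomially many samples to suffice? 2) How many samples are needed below that order?

The answers hold for all procedures, whether or not they use cumulants. For orientation they are as follows.

| Guarantee on the sources | $m=1$ | $m=2$ |
|---|---|---|
| skewness of size $\ge\kappa$ | $\exp\Theta(\kappa^{-2})$ | $\exp\Theta(\kappa^{-2}\log\frac1\kappa)$ |
| excess kurtosis of size $\ge\kappa$ | $\exp\Theta(\kappa^{-1})$ | $\exp\Theta(\kappa^{-1}\log\frac1\kappa)$ |
| fifth cumulant of size $\ge\kappa$ | $\Theta(\kappa^{-2})$ | $\exp\Theta(\kappa^{-2/3})$ |

Several ingredients are classical. Isolating a source by finite differences is the Darmois–Skitovich method (Kagan, Linnik and Rao 1973). Logarithmic stability in Marcinkiewicz's theorem is due to Sapogov (1979) and Golinskii (1991). Versions based on zero-free regions are due to Michelen and Sahasrabudhe (2019), Eremenko and Fryntov (2021), and Dinh et al. (2021). Our Lemmas 2 and 5 are one-dimensional results of the Sapogov–Golinskii type, proved in the form we need. We also use saddlepoint contours (Daniels 1954), and moment matching by Gauss quadrature as in Wu and Yang (2020).

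## 2 Preliminary

### 2.1 Latent-Variable Linear Non-Gaussian Acyclic Model

For $m\ge1$, let
$$X=\sum_{j=1}^m\lambda_{1j}L_j+\eta'Y+E_X,\qquad Y=\sum_{j=1}^m\lambda_{2j}L_j+\eta X+E_Y,\qquad \eta\eta'=0,$$
where the latent variables and noises are independent. In mixing form,
$$\mathbf V=(X,Y)^\top=\sum_{j=1}^{m+2}a_jS_j, \tag{1}$$
with independent *sources* $S_j$ of mean zero and variance one. Writing $*$ for a nonzero entry, the columns $a_j$ are:

- **no edge:** $(*,0)$, $(0,*)$, and $m$ columns $(*,*)$;
- **$X\to Y$:** $(0,*)$ and $m+1$ columns $(*,*)$;
- **$Y\to X$:** $(*,0)$ and $m+1$ columns $(*,*)$.

*Detection* tests the first structure against the other two. *Orientation* tests the second against the third. Define
$$k^*=2m+2\ \text{ for detection},\qquad k^*=2m+3\ \text{ for orientation}.$$

### 2.2 Cumulants and Sample Complexity

We write $\mathcal C_k(S)$ for the $k$-th cumulant, $\mathcal C_{i,j}(X,Y)$ for joint cumulants, and $\phi$ for characteristic functions. Fix $k\ge3$ and put $q=2\max(k,2m+2)$. A model is *regular* if

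- **(A1)** every entry $*$ has absolute value in $[1/B,B]$;
- **(A2)** $\mathbb E S_j^q\le M$ for every $j$.

Throughout, $B\ge B_0(m)$ is a sufficiently large constant and $M$ is any constant above the Gaussian moment $(q-1)!!$. Condition (A1) excludes weak edges. Positive constants $c,C$, and those implicit in $\Theta$, depend only on $m,k,B,M$.

The *sample complexity* $n^*$ of a task over a class of models is the least number of i.i.d. observations with which some test has error probability at most $1/4$ on every model in the class.

## 3 Intuition

Let $L,E_X,E_Y$ have variances $1,2,2$, and let $X=L+E_X$. Compare
$$
\begin{array}{lll}
\text{no edge:} & Y=L+E_Y, & \text{third cumulants }(\gamma,\,2\gamma,\,2\gamma),\\[2pt]
X\to Y: & Y=\tfrac23X-L+E_Y, & \text{third cumulants }(\gamma,\,2\gamma,\,\tfrac{22}9\gamma).
\end{array}\tag{2}
$$
In both models $X$ and $Y$ have variance $3$ and covariance $1$, and
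$$(\mathcal C_{3,0},\mathcal C_{2,1},\mathcal C_{1,2},\mathcal C_{0,3})=(3\gamma,\gamma,\gamma,3\gamma).$$
Exchanging $X$ and $Y$ gives a model $Y\to X$ with the same values. If all higher cumulants of the sources vanished, the three distributions would coincide.

Marcinkiewicz's theorem forbids this, because a polynomial cumulant generating function has degree at most two. However, the obstruction is very weak. The signed density with cumulant generating function $z^2/2+\gamma z^3/6$ has negative mass at most about $e^{-1/(6\gamma^2)}$. Removing that mass gives genuine models that are exponentially close.

A dimension count locates the threshold. The $k$-th powers of $r$ non-proportional linear forms in two variables are linearly dependent exactly when $r\ge k+2$. Two oppositely oriented models can have $2m+4$ distinct column directions, so cancellation is possible up to order $2m+2$. In detection one axis is common to both models, which lowers this order by one.

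The logarithm has a different cause. When $k\le2m$, cancellation remains possible if the models have two directions in common. Sources in these directions can have compactly supported characteristic functions, and together they erase all high frequencies. Matching $D$ moments then gives a distance of about $D^{-D/2}$ instead of $e^{-cD}$.

## 4 Main Results

All proofs are in the Appendix.

### 4.1 Indistinguishable Models

**Theorem 4.1.** *Fix either task and take $q=4m+4$. For all large $N$ there are pairs of regular models, one from each hypothesis, with mixing matrices independent of $N$ and the following properties.*

*(a) Every source satisfies $|\mathcal C_k|\ge N^{-(k-2)/2}$ for all $3\le k<k^*$, and has a compactly supported density bounded by $2e^{-x^2/3}$. The two laws of $\mathbf V$ have the same cumulants up to order $cN$, and their total variation distance is at most $e^{-cN}$.*

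*(b) For another such pair, every source satisfies $|\mathcal C_k|\ge N^{-(k-2)/2}$ for all $3\le k\le2m$, and the total variation distance is at most $e^{-cN\log N}$.*

Part (a) treats all the low orders simultaneously. So for $m=1$, guaranteeing both skewness and kurtosis does not make orientation polynomial. The two orientation models also have disjoint sets of mixing ratios. The same lower bound therefore applies to estimating those ratios within a small fixed error when the direction is unknown.

### 4.2 Identifiability from Finite Samples

Let $\operatorname{dist}_\Lambda(\mathbf V,\mathbf V')$ be the supremum of $|\mathbb Ef(\mathbf V)-\mathbb Ef(\mathbf V')|$ over monomials $f$ of degree at most $q/2$ and functions $f(v)=e^{it\cdot v}$ with $|t|\le\Lambda$.

Two models from opposite hypotheses always have a *witness*: a source $S_0$ of one model whose column lies on an axis containing no column of the other model. For orientation, take the noise of $Y$ in the model $X\to Y$. For no edge against $X\to Y$, take the noise of $X$ in the model with no edge. The remaining case is symmetric.

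**Theorem 4.2.** *Let $\mathbf V,\mathbf V'$ be regular models from opposite hypotheses, with witness $S_0$. If $k\ge k^*$, then $|\mathcal C_k(S_0)|\le C\operatorname{dist}_0(\mathbf V,\mathbf V')$. If $\Lambda\ge C$ and $\operatorname{dist}_\Lambda(\mathbf V,\mathbf V')\le e^{-\Lambda}$, then*
$$|\mathcal C_k(S_0)|\le\begin{cases}C\,\Lambda^{-(k-2)/2},&2m<k<k^*,\\ C\,(\Lambda/\log\Lambda)^{-(k-2)/2},&3\le k\le2m.\end{cases}$$

The other sources may be Gaussian, and their columns may be arbitrarily close to one another. The two theorems match and give our main result.

**Theorem 4.3.** *Consider the regular models in which every source satisfies $|\mathcal C_k|\ge\kappa$, and put $N=\kappa^{-2/(k-2)}$. For either task, as $\kappa\to0$,*
$$n^*=\begin{cases}\Theta(\kappa^{-2}),&k\ge k^*,\\ \exp\Theta(N),&2m<k<k^*,\\ \exp\Theta(N\log N),&3\le k\le2m.\end{cases}$$

Non-Gaussianity can also be measured without choosing an order. Let $d_K(S)=\sup_x|\Pr(S\le x)-\Phi(x)|$, where $\Phi$ is the standard normal distribution function. For one confounder, the leading constant is then independent of $B$ and $M$.

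**Theorem 4.4.** *Let $m=1$ and $q=8$. Consider the regular models in which every source satisfies $d_K\ge\delta$. For either task, as $\delta\to0$,*
$$\log n^*=\Big(\frac\pi2+o(1)\Big)\frac{\log(1/\delta)}{\delta^2}.$$

### 4.3 Learning Algorithm

The following procedure attains all the upper bounds.

1. Choose $\Lambda$. In the three cases of Theorem 4.3, take $0$, $CN$ and $CN\log N$. Appendix A.4 gives the choice for Theorem 4.4.
2. For each hypothesis, compute the infimum of $\operatorname{dist}_\Lambda$ between the empirical distribution and the models of that hypothesis.
3. Return the hypothesis with the smaller value.

We make no claim about its running time.

## 5 A Numerical Example

The lower bound is already severe at moderate skewness.

**Proposition 5.1.** *Take $\gamma=0.1$ in (2), so that the skewnesses of the sources lie between $0.07$ and $0.1$. There are source distributions whose means, variances and skewnesses are within $10^{-6}$ of the prescribed values, such that the three structures give laws at pairwise total variation distance below $4\times10^{-11}$. With $10^9$ observations, every procedure is therefore correct with probability at most $0.36$ on one of the three models.*

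For comparison, the sample skewness of a nearly Gaussian variable has standard error about $0.008$ at $10^5$ observations.

## 6 Discussion and Conclusion

The claim of Chen et al. (2024) that order five is necessary does not hold for generic identification, as Schkoda, Robeva and Drton showed. Theorem 4.3 proves it in a statistical sense: with one confounder, five is the lowest order at which guaranteed non-Gaussianity yields a polynomial sample bound for orientation. The two results are consistent because our hard models are not generic.

Further assumptions can restore polynomial bounds. A standardized infinitely divisible source has $\mathcal C_j=\int x^{j-2}\,d\mu$ for a probability measure $\mu$, so $\mathcal C_6\ge\mathcal C_3^4$. With one confounder and twelve bounded moments, skewness $\kappa$ then gives the bound $O(\kappa^{-8})$. The exponential, gamma and Gumbel noises simulated by Chen et al. are all of this kind.

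We have not determined the constants in the exponents of Theorem 4.3. Also, the lower bounds in Theorems 4.1(b) and 4.4 use sources with polynomial tails, and we do not claim them under stronger tail assumptions.

## Appendix A: Proofs

### A.1 Proof of Theorem 4.1

**Lemma 1.** *Let $U\ge1$, and let real numbers $e_j$ satisfy $|e_j|\le\beta U^j$ for $0\le j\le D$. There is a function $r$ supported on $[-U,U]$ with $\int x^jr=e_j$ for these $j$ and $|r|\le(D+1)^23^D\beta$.*

*Proof.* Define a linear functional by $\mathcal L(y^j)=e_j/U^j$. The Legendre polynomial $\mathrm{Le}_l$ is bounded by $1$ on $[-1,1]$. By its three-term recurrence, the absolute values of its coefficients sum to at most $3^l$. On $[-U,U]$ take
$$r(x)=\sum_{l\le D}\frac{2l+1}{2U}\,\mathcal L(\mathrm{Le}_l)\,\mathrm{Le}_l(x/U).$$
Orthogonality gives the moments, and $\sum_{l\le D}(2l+1)=(D+1)^2$ gives the bound. ∎

**Lemma 2.** *Let $T$ exceed an absolute constant. Let $P(z)=z^2/2+\sum_{j\ge3}p_jz^j$ be a real polynomial with $|P''-1|\le0.01$ on $|z|\le5T$. Put $G(t)=e^{P(it)}1_{|t|\le4T}$. There is a probability density $f\le2e^{-x^2/3}$, supported on $[-T,T]$, whose cumulants are $P^{(j)}(0)$ for $j\le D=\lfloor T^2/16\rfloor$ and whose characteristic function satisfies $\|\phi-G\|_2\le e^{-T^2/10}$.*

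*Proof.* The real function
$$g(x)=\frac1{2\pi i}\int_{-4iT}^{4iT}e^{P(w)-wx}\,dw$$
has Fourier transform $G$. For real $|h|\le1.02T$, we may integrate instead along the polygonal path $\Gamma_h$ through $-4iT$, $h-4iT$, $h+4iT$, $4iT$. Since $|P(w)-w^2/2|\le0.005|w|^2$, we have $\operatorname{Re}P\le-7T^2$ on its horizontal parts.

*Positivity.* For $|x|\le T$, solve $P'(h)=x$. The solution has the sign of $x$ and $|x|/1.01\le|h|\le|x|/0.99$. Thus $I=hx-P(h)=\int_0^hsP''(s)\,ds$ lies in $[x^2/3,x^2]$. On the vertical part of $\Gamma_h$, the exponent is $-I-t^2/2+\zeta(t)$ with $|\zeta(t)|\le0.005t^2$. That part contributes $e^{-I}$ times a number within $0.01$ of $(2\pi)^{-1/2}$. The horizontal parts contribute at most $Te^{-7T^2}$. Hence
$$\tfrac14e^{-x^2}\le g(x)\le e^{-x^2/3}\qquad(|x|\le T).\tag{3}$$

*Tails.* For $|x|>T$, the choice $h=T\operatorname{sgn}x$ gives $|g(x)|\le e^{-0.49T|x|}+e^{-7T^2}/|x|$. So $\|g1_{|x|>T}\|_2\le e^{-T^2/3}$.

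*Moments.* For $|z|\le T/4$,
$$\int_{-T}^Te^{zx}g(x)\,dx=\frac1{2\pi i}\int_{\Gamma_T}e^{P(w)}\,\frac{e^{(w-z)T}-e^{(z-w)T}}{w-z}\,dw.$$
Move the first term to $\Gamma_{-T}$, which picks up the residue $e^{P(z)}$. In both remaining integrals the path has length $10T$, the denominator has modulus at least $3T/4$, and the rest of the integrand has modulus at most $e^{T^2/4-0.495T^2}$. The left side is therefore within $e^{-T^2/5}$ of $e^{P(z)}$. For $j\le D$, Cauchy's estimate gives
$$\Big|(e^P)^{(j)}(0)-\int_{-T}^Tx^jg\Big|\le j!\,(4/T)^je^{-T^2/5}\le(T/4)^je^{-T^2/5}.$$
Lemma 1 with $U=T/4$ corrects these errors by a function $r$ with $|r|\le e^{-T^2/8}$. By (3), $|r|\le g$ on its support. Take $f=g1_{[-T,T]}+r$. Plancherel's identity gives the $L^2$ bound. ∎

Next, let $W$ be the standardized version of a variable with density
$$w(x)\propto\Big(\frac{\sin x}x\Big)^{q+2}+\Big(\frac{\cos x}{x-\pi/2}\Big)^{q+2}.$$
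Since $w(x)\asymp(1+|x|)^{-q-2}$, we have $\mathbb EW^q<\infty$.

**Lemma 3.** *Fix $\sigma>0$ and a basis $u_1,u_2$ of $\mathbb R^2$. Let $\mathbf Z=\sigma(W_1u_1+W_2u_2)$, where $W_1,W_2$ are independent copies of $W$. Suppose that $\mathbf V,\mathbf V'$ are independent of $\mathbf Z$, are bounded by $C\sqrt D$, and have the same moments up to degree $D$. Then $\chi^2(\mathbf V+\mathbf Z\,\|\,\mathbf V'+\mathbf Z)\le C_1^DD^{-D}$, with $C_1$ independent of $D$.*

*Proof.* The function $w$ is entire and $|w(z)|\le Ce^{(q+2)|\operatorname{Im}z|}(1+|z|)^{-q-2}$. Cauchy's estimate on a circle of radius $j$ gives $|w^{(j)}(x)|\le C^{j+1}w(x)$. So the density $\omega$ of $\mathbf Z$ satisfies
$$|\partial_v^j\omega|\le C^{j+1}|v|^j\omega,\qquad \omega(x-y)\le C(1+|y|)^{2q+4}\omega(x).$$
The two densities are $\mathbb E\,\omega(x-\mathbf V)$ and $\mathbb E\,\omega(x-\mathbf V')$. Their Taylor expansions in $\mathbf V$ and $\mathbf V'$ agree to degree $D$. Their difference is thus at most $C^DD^{(D+1)/2}\omega(x)/(D+1)!$. Each density is at least $cD^{-q-2}\omega(x)$. Square the difference, divide and integrate. ∎

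**Mixing matrices.** A column of slope $s$ and weight $\alpha^2$ is $\alpha(1,s)$, or $\alpha(0,1)$ if $s=\infty$. The two models in each row below have the same covariance.

| Task | First model: slopes; weights | Second model: slopes; weights |
|---|---|---|
| orientation | $(\infty,1,2)$; $(2,3,1)$ | $(0,1,2)$; $(1,1,2)$ |
| detection | $(0,2,\infty)$; $(1,2,1)$ | $(1,2,\infty)$; $(2,1,3)$ |

For three distinct slopes, the matrices $aa^\top$ form a basis of the symmetric $2\times2$ matrices. Hence, after a small perturbation, the covariance can be restored by adjusting the three weights, which stay positive.

Add to each model $m-1$ columns with small weights and new, distinct slopes. This gives a *type II* pair, with $2m+2$ slopes of which two are common. Then move the finite common slopes of the second model slightly. This gives a *type I* pair, with $k^*+1$ slopes. Choose $B_0$ so that (A1) holds for all these matrices, even if each weight is increased by at most one.

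**Sources.** Use type I and orders $3\le k<k^*$ for (a). Use type II and orders $3\le k\le2m$ for (b). In either case there are at least $k+2$ slopes.

By the Vandermonde determinant, the $k$-th powers of any $k+1$ non-proportional linear forms span the binary forms of degree $k$. So each column appears with a nonzero coefficient in some linear relation among the $k$-th powers. A generic combination of these relations, rescaled, gives
$$\sum_jc_{jk}(a_j\cdot t)^k=\sum_jc'_{jk}(a'_j\cdot t)^k,\qquad |c_{jk}|,|c'_{jk}|\ge2.$$
Put $P_j(z)=z^2/2+\sum_kc_{jk}N^{-(k-2)/2}z^k/k!$, and define $Q_j$ likewise from $c'_{jk}$. Then
$$\sum_jP_j(a_j\cdot z)=\sum_jQ_j(a_j'\cdot z).\tag{4}$$
Lemma 2 applies to all these polynomials with $T=c_0\sqrt N$, for a small constant $c_0$. Use the resulting densities for the sources. Their $q$-th moments tend to the Gaussian value, so (A2) holds for large $N$. By (4), the joint cumulants agree up to order $D\asymp N$.

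**Part (a).** Let $\Pi(t)=\prod_jG_j(a_j\cdot t)$, with $G_j$ as in Lemma 2, and define $\Pi'$ for the second model. Write $\phi_{\mathbf V}-\Pi$ as a telescoping sum. Each term has one factor $\phi_j-G_j$. Its other factors are bounded by one and have bounded $L^2(\mathbb R)$ norms. Keeping one of them and changing variables gives $\|\phi_{\mathbf V}-\Pi\|_{L^2(\mathbb R^2)}\le Ce^{-T^2/10}$. The same holds for $\mathbf V'$.

By (4), $\Pi=\Pi'$ on $|t|\le cT$, and both are bounded by $e^{-c|t|^2}$ everywhere. The densities of $\mathbf V$ and $\mathbf V'$ are therefore $e^{-cN}$-close in $L^2$. They are supported in a disc of radius $CT$, so Cauchy–Schwarz proves (a).

**Part (b).** Add $\mathbf Z$ from Lemma 3 to both models, with $u_1,u_2$ the vectors $(1,s)$ or $(0,1)$ of the two common slopes. This replaces each affected source $S$ by $(\alpha S+\sigma W)/\sqrt{\alpha^2+\sigma^2}$ and preserves the causal structures. For a small fixed $\sigma$, regularity is preserved as well.

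If $\mathcal C_k(W)=0$, the $k$-th cumulant of an affected source loses at most a factor of two. Otherwise it tends to a nonzero constant as $N\to\infty$. So the cumulant bounds hold, and Lemma 3 proves (b). ∎

### A.2 Proof of Theorem 4.2

We first prove two facts about a single random variable.

**Lemma 4.** *Let $J\ge2$ be even and $0<u\le R$. Suppose that a polynomial $p$ of degree less than $J$ satisfies $|\phi_S(t)-p(it)|\le\beta$ for $|t|\le u$. Then there is a compactly supported nonnegative measure $\nu$ such that*
$$\Big|\int e^{zx}d\nu-p(z)\Big|\le2\beta\,(e^2R/u)^J\qquad(z\in\mathbb C,\ |z|\le R),$$
*and $|\nu(A)-\Pr(S\in A)|\le\Pr(|S|>J/R)$ for every Borel set $A$.*

*Proof.* Put $h=u/J$ and $y_0=u/R\le1$. Let $\nu$ be the law of $h^{-1}\arcsin(\sin hS)$ restricted to the event $|\sin hS|\le y_0$. When $|S|\le J/R$, this event holds and the variable equals $S$. This proves the last claim.

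Fix $|z|\le R$ and expand $e^{(z/h)\arcsin y}=\sum_jc_jy^j$. The Taylor coefficients of $\arcsin$ are nonnegative and $\arcsin y_0\le2y_0$, so $\sum_j|c_j|y_0^j\le e^{2J}$. Let $Q(y)=\sum_{j<J}c_jy^j$. Treating $|y|\le y_0$ and $|y|>y_0$ separately gives
$$\big|e^{(z/h)\arcsin y}\,1_{|y|\le y_0}-Q(y)\big|\le e^{2J}(y/y_0)^J\qquad(|y|\le1).\tag{5}$$

For $F(x)=\sum_{|l|\le J}f_le^{ilhx}$, the hypothesis implies
$$|\mathbb EF(S)-(p(\partial_x)F)(0)|\le\beta\sum_l|f_l|.$$
Taking $F=\sin^Jhx$, which vanishes to order $J$ at zero, gives $\mathbb E\sin^JhS\le\beta$. Taking $F=Q(\sin hx)=e^{zx}+O(x^J)$ gives $|\mathbb EQ(\sin hS)-p(z)|\le\beta e^{2J}y_0^{-J}$. Combine these bounds with (5). ∎

Put $d=2m+2$. For a real polynomial $P(z)=z^2/2+\sum_{j=3}^dp_jz^j$, define
$$\rho(P)=\min_{3\le j\le d}|p_j|^{-1/(j-2)}\in(0,\infty].$$

**Lemma 5.** *Suppose that $0<\rho_{\min}\le\rho=\rho(P)<\infty$ and $0<u\le\rho$. Every characteristic function $\phi$ satisfies*
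$$\beta:=\sup_{|t|\le u}|\phi(t)-e^{P(it)}|\ge\Big(\frac u{2\rho}\Big)^{C\rho^2},$$
*where $C$ depends only on $d$ and $\rho_{\min}$.*

*Proof.* The coefficients of degree at least three in $\bar P(z)=\rho^{-2}P(\rho z)$ have maximum modulus one. Let $l\ge3$ be its degree and $a$ its leading coefficient. At $z=se^{i\vartheta}$,
$$\operatorname{Re}\bar P(z)-\bar P(\operatorname{Re}z)=as^l(\cos l\vartheta-\cos^l\vartheta)+O(s^{l-1}).$$
This tends to $+\infty$ for $\vartheta=2\pi/l$ if $a>0$, and for $\vartheta=\pi/l$ if $a<0$. Exceeding $2/\rho_{\min}^2$ at a given point is an open condition on the coefficients, which range over a compact set. So there are a constant $A\ge1$ and a point $z_0$ with
$$|z_0|\le R:=A\rho,\qquad \operatorname{Re}P(z_0)\ge P(\operatorname{Re}z_0)+2.$$

On $|z|\le e^3R$ we have $|P|\le H\rho^2$ for a constant $H$. Let $J$ be the least even integer above $2H\rho^2+3$, and let $p$ be the Taylor polynomial of $e^P$ of degree $J-1$. For $|z|\le R$, its error is at most $2e^{H\rho^2}(|z|/(e^3R))^J$. Lemma 4 yields
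$$\Big|\int e^{zx}d\nu-e^{P(z)}\Big|\le2\beta(e^2R/u)^J+6e^{H\rho^2-J}\qquad(|z|\le R).$$
Since $|\int e^{z_0x}d\nu|\le\int e^{x\operatorname{Re}z_0}d\nu$, the right side is at least $\frac{e^2-1}2e^{-H\rho^2}>3e^{-H\rho^2}$. Its second term is below $e^{-H\rho^2}$. Hence $\beta\ge e^{-H\rho^2}(u/(e^2A\rho))^J$, and $J\le C\rho^2$ finishes the proof. ∎

Now list the columns of both models as $b_0,\dots,b_{d+1}$, with sources $S_j$ and characteristic functions $\phi_j$. The witness has index $0$. Angles below are angles between lines. By (A1), $b_0$ makes an angle of at least $c$ with every other column.

**The case $k\ge k^*$.** Suppose that we can select at most $k$ of $b_1,\dots,b_{d+1}$ so that each of the rest is within angle $\theta$ of a selected one. Choose vectors $v_1,\dots,v_k$, one orthogonal to each selected column and repeating if necessary, with $v_l\cdot b_0=1$. Then $|v_l|\le C$. The joint cumulants of $(v_l\cdot\mathbf V)_{l\le k}$ and $(v_l\cdot\mathbf V')_{l\le k}$ differ by
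$$\sum_j\pm\,\mathcal C_k(S_j)\prod_l(v_l\cdot b_j)=\pm\,\mathcal C_k(S_0)+O(\theta).$$
Cumulants are polynomials in the moments, which are bounded. Therefore
$$|\mathcal C_k(S_0)|\le C\big(\theta+\operatorname{dist}_0(\mathbf V,\mathbf V')\big).\tag{6}$$
The columns other than $b_0$ lie on at most $k^*$ lines. For $k\ge k^*$, (6) applies with $\theta=0$ and proves the first claim.

**The remaining cases.** Assume that $\operatorname{dist}_\Lambda\le\epsilon:=e^{-\Lambda}$ with $\Lambda$ large. Put
$$\epsilon_1=\epsilon^{1/(2d+5)},\qquad\theta=\sqrt{\epsilon_1},\qquad P_j(z)=\sum_{l=2}^d\mathcal C_l(S_j)\frac{z^l}{l!},\qquad\rho_j=\rho(P_j).$$
By (A2), all $\rho_j$ exceed a constant $\rho_{\min}>0$. Call a column *isolated* if its angle with every other column is at least $\theta$. The witness column is isolated.

**Lemma 6.** *Let $\xi$ be a unit vector and $0\le L\le\sqrt\Lambda$. Suppose that $|\phi_{\mathbf V}(s\xi)|\ge\epsilon_1$ for $|s|\le L$. If $b_j$ is isolated and $|t|\le L|b_j\cdot\xi|$, then $\phi_j(t)=e^{P_j(it)+\zeta(t)}$ with $|\zeta(t)|\le\epsilon_1$. In particular, $|\phi_j(t)-e^{P_j(it)}|\le2\epsilon_1$.*

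*Proof.* The function $\phi_{\mathbf V}$ is $C$-Lipschitz. On the convex $c\epsilon_1$-neighborhood $\Omega$ of the segment $\{s\xi:|s|\le L\}$, we therefore have $|\phi_{\mathbf V}|\ge\epsilon_1/2$ and $|\phi_{\mathbf V'}/\phi_{\mathbf V}-1|\le2\epsilon/\epsilon_1$. No factor $\phi_l(b_l\cdot y)$ vanishes there. For the continuous logarithms $\psi_l$ of $\phi_l$ with $\psi_l(0)=0$,
$$\Big|\sum_l\pm\psi_l(b_l\cdot y)\Big|\le4\epsilon/\epsilon_1\qquad(y\in\Omega),\tag{7}$$
where the sign records the model to which the column belongs.

For each $l\ne j$ choose $v_l\perp b_l$ with $v_l\cdot b_j=1$, so that $|v_l|\le C/\theta$. Put $K=\lceil\epsilon_1^{-2}\rceil$ and $h=t/K$. Then $|hv_l|\le C\sqrt\Lambda\,\epsilon_1^{3/2}=o(\epsilon_1)$. At points of the segment we may thus apply to (7) the $d+1$ differences with steps $hv_l$. They remove every term except the $j$-th, and give
$$|\Delta_h^{d+1}\psi_j(s)|\le C\epsilon/\epsilon_1\qquad(|s|\le|t|).$$

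The function $\zeta(s)=\psi_j(s)-P_j(is)$ has the same differences of order $d+1$. By (A2), $|\zeta(s)|\le C|s|^{d+1}$ for $|s|\le c$, so its lower-order differences at zero are $O(|h|^{d+1})$. Summing $d+1$ times along $0,h,\dots,Kh$ gives
$$|\zeta(t)|\le CK^d|h|^{d+1}+CK^{d+1}\epsilon/\epsilon_1\le C\Lambda^{(d+1)/2}\epsilon_1^2\le\epsilon_1.\qquad∎$$

Apply Lemma 6 with $\xi=b_0/|b_0|$ and a small constant $L$. If $\rho_0<\infty$, Lemma 5 with a constant $u$ gives $\rho_0^2\log(2\rho_0/u)\ge c\Lambda$. Thus $\rho_0^2\ge c\Lambda/\log\Lambda$. Since $|\mathcal C_k(S_0)|\le k!\,\rho_0^{-(k-2)}$ for $3\le k\le d$, this proves the claim for $k\le2m$.

The claim for $2m<k<k^*$ follows from either alternative of the next lemma.

**Lemma 7.** *At least one of the following holds.*

*(i) $|\mathcal C_k(S_0)|\le C\theta$ for $k=2m+1$ and $k=2m+2$.*

*(ii) $\rho_0\ge c\sqrt\Lambda$, and $|\phi_0(t)-e^{P_0(it)}|\le2\epsilon_1$ for $|t|\le c\sqrt\Lambda$.*

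*Proof.* Join two columns when their angle is less than $\theta$. Suppose that this graph on $d+2$ vertices has at most $d$ components. Then at most $2m+1$ components differ from $\{b_0\}$, and each has angular diameter $O(\theta)$. So (6) gives (i).

Otherwise at most two columns are not isolated, and they are within angle $\theta$ of each other. Choose a unit vector $\xi$ orthogonal to one of them, or to $b_1$ if all columns are isolated. Then $|b_0\cdot\xi|\ge c$. For a small constant $c_1$, put
$$L^*=\min\Big(c_1\sqrt\Lambda,\ \min_{j\text{ isolated}}\frac{\rho_j}{|b_j\cdot\xi|}\Big).$$

We claim that $|\phi_{\mathbf V}(s\xi)|>\epsilon_1$ for $|s|\le L^*$. If not, let $L\le L^*$ be the first positive point of equality, and apply Lemma 6. We have $|P_j(it)|\le d\,t^2$ for $|t|\le\rho_j$. So each isolated factor of $\phi_{\mathbf V}(L\xi)$ has modulus at least $e^{-Cc_1^2\Lambda-1}$. Each other factor has modulus at least $1/2$, because its argument is $O(\theta\sqrt\Lambda)$. For small $c_1$ the product exceeds $\epsilon_1$, a contradiction.

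Hence Lemma 6 applies with $L=L^*$. If $L^*<c_1\sqrt\Lambda$, some isolated column has $\rho_j=L^*|b_j\cdot\xi|\le Cc_1\sqrt\Lambda$. Lemma 5 with $u=\rho_j$ then gives $2\epsilon_1\ge2^{-Cc_1^2\Lambda}$, which is false for small $c_1$. So $L^*=c_1\sqrt\Lambda$, and (ii) follows. ∎

This completes the proof of Theorem 4.2.

### A.3 Proof of Theorem 4.3

**Upper bounds.** Let $\Lambda\ge1$ and $\epsilon=e^{-\Lambda}$. With $C\Lambda e^{2\Lambda}$ observations, the empirical distribution is within $\epsilon/3$ of the truth in $\operatorname{dist}_\Lambda$ with probability at least $3/4$. For the monomials, this follows from Chebyshev's inequality and (A2). For the characteristic function, apply Hoeffding's inequality on a grid of mesh $c\epsilon$ in $|t|\le\Lambda$, and bound the empirical Lipschitz constant by Markov's inequality.

If $k<k^*$, Theorem 4.2 shows that the hypotheses are separated by $e^{-\Lambda}$ for the value of $\Lambda$ in Section 4.3. The procedure therefore succeeds with $C\Lambda e^{2\Lambda}$ observations. If $k\ge k^*$, they are separated by $c\kappa$ in $\operatorname{dist}_0$, and Chebyshev's inequality shows that $C\kappa^{-2}$ observations suffice.

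**Lower bounds.** If a test has error at most $1/4$, the laws of the full sample under any two opposite models have total variation distance at least $1/2$. That distance is at most $n$ times the distance for one observation. So Theorem 4.1 settles $k<k^*$.

For $k\ge k^*$, apply Lemma 1 with $U=1$, $D=k$, $e_k=\kappa$ and all other $e_j=0$. Adding $r$ to the normal density gives a standardized source with $\mathcal C_k=\kappa$ and $\chi^2$-divergence $O(\kappa^2)$ from the Gaussian. Use it for all sources of a type I pair. By Pinsker's inequality, both samples are within $C\kappa\sqrt n$ in total variation of the same Gaussian sample. Hence $n\ge c\kappa^{-2}$. ∎

### A.4 Proof of Theorem 4.4

**Lower bound.** For odd $\ell$, the $\ell$-point Gauss–Hermite quadrature is a symmetric probability law supported in $[-2\sqrt\ell,2\sqrt\ell]$. It has the standard Gaussian moments up to degree $D=2\ell-1$. Its atom at zero has mass
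$$\frac{(\ell-1)!!}{\ell!!}\sim\sqrt{\frac{\pi}{2\ell}},$$
and its Kolmogorov distance from the Gaussian is at least half this mass. We can thus make that distance at least $\delta$ with $\ell\sim\pi/(8\delta^2)$.

Use this law for all sources of a type II pair, and add $\mathbf Z$ as in Theorem 4.1(b). As $\delta\to0$, the affected sources converge weakly to fixed non-Gaussian laws. So both models belong to the class for small $\delta$. Lemma 3 and Pinsker's inequality give $n^*\ge\frac12C_1^{-D}D^D$. Since $D\sim\pi/(4\delta^2)$, this is the stated lower bound.

**Upper bound.** We use two published results.

- Whitney (1957): if $f$ is continuous on a compact interval and $|\Delta_h^5f(s)|\le\beta$ whenever $s$ and $s+5h$ lie in it, then $f$ is uniformly within $C\beta$ of a polynomial of degree at most four.
- Esseen's inequality with Beurling's sharp constant (Vaaler 1985, Theorem 13): for every random variable $S$ and every $T>0$,
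$$d_K(S)\le\frac{\sqrt{\pi/2}}T+C\int_{-T}^T\big|\phi_S(t)-e^{-t^2/2}\big|\frac{dt}{|t|}.\tag{8}$$

For standardized $S$, we control the integrand near zero by $|\phi_S(t)-e^{-t^2/2}|\le t^2$.

Fix $\tau\in(0,1/4)$. Constants may now depend on $\tau$. Let
$$\ell=\Big\lceil\frac{\pi}{8(1-2\tau)^2\delta^2}\Big\rceil,\qquad J=2\lceil(1+\tau)\ell\rceil,\qquad\Lambda=\frac J2\log J.$$
We show that $\operatorname{dist}_\Lambda\le\epsilon=J^{-J/2}$ forces $d_K(S_0)<\delta$ when $\delta$ is small. Appendix A.3 then gives $\log n^*\le(1+o(1))J\log J$, and letting $\tau\to0$ proves the theorem.

Suppose first that Lemma 7(ii) holds. For $|t|\le c\sqrt\Lambda$, with $c$ small enough,
$$|\phi_0(t)-e^{-t^2/2}|\le2\epsilon_1+C\Lambda^{-1/2}|t|^3e^{-t^2/4}.$$
By (8), $d_K(S_0)=O(\Lambda^{-1/2})=o(\delta)$. We may therefore assume Lemma 7(i).

*Step 1: the law of $S_0$ is close to one with $2\ell$ Gaussian moments.* On a small fixed disc about zero, the left side of (7) is at most $C\epsilon$. For $j=0$, the vectors $v_l$ in the proof of Lemma 6 are bounded. So the same differences give $|\Delta_h^5\psi_0|\le C\epsilon$ on a fixed interval $[-u,u]$, for all admissible steps $h$.

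Whitney's theorem gives a complex polynomial $\tilde P$ of degree at most four with $|\psi_0(t)-\tilde P(it)|\le C\epsilon$ on this interval. By Lemma 6 and Lemma 7(i), all coefficients of $\tilde P(z)-z^2/2$ are $O(\theta)$, where $\theta=e^{-cJ\log J}$. Hence
$$|e^{\tilde P(z)}-e^{z^2/2}|\le C^J\theta\qquad(|z|\le\sqrt J).\tag{9}$$

Let $p$ be the Taylor polynomial of $e^{\tilde P}$ of degree $J-1$. Cauchy's estimate on $|z|=\sqrt J$ gives $|\phi_0(t)-p(it)|\le C^JJ^{-J/2}$ on $[-u,u]$. Apply Lemma 4 with $R=u$. Then use Cauchy's estimate on $|z|=u$ for its conclusion, and on $|z|=\sqrt J$ for (9). For $j\le2\ell$ this yields
$$\Big|\int x^jd\nu-\int x^jd\Phi\Big|\le J^{j/2}C^J\big(J^{(j-J)/2}+\theta\big)\le J^{j/2}e^{-cJ\log J}.$$
Lemma 1 with $U=\sqrt J$ now gives a function $r$, with $|r|\le e^{-cJ\log J}$, such that
$$d\mu=(1-1/J)\,d\nu+J^{-1}d\Phi+r\,dx$$
has exactly the Gaussian moments of degrees $0,\dots,2\ell$. On $[-\sqrt J,\sqrt J]$ we have $|r|\le\Phi'/J$, so $\mu$ is a probability measure. By Lemma 4 and Chebyshev's inequality, it is within $O(1/J)=o(\delta)$ of the law of $S_0$ in total variation.

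*Step 2: these moments determine the characteristic function almost up to frequency $2\sqrt\ell$.* With $\mathrm{He}_j$ the Hermite polynomials, put
$$c_j(s)=e^{-s^2/2}\frac{(is)^j}{j!},\qquad H_s(x)=\sum_{j<\ell}c_j(s)\,\mathrm{He}_j(x).$$
The recurrence $x\mathrm{He}_j=\mathrm{He}_{j+1}+j\mathrm{He}_{j-1}$ gives
$$\partial_sH_s-ixH_s=i\big(\ell c_\ell\,\mathrm{He}_{\ell-1}-c_{\ell-1}\mathrm{He}_\ell\big).$$
The squared $L^2(\mu)$ norm of the right side involves only moments up to degree $2\ell$. It therefore equals its Gaussian value,
$$\ell\,\Pr\big(\mathrm{Poisson}(s^2)\in\{\ell-1,\ell\}\big).$$
This is at most $e^{-c\ell}$ for $|s|\le(1-\tau)\sqrt\ell$. Since $H_0=1$, integrating $\partial_s(e^{-isx}H_s)$ gives $\|H_s-e^{isx}\|_{L^2(\mu)}\le e^{-c\ell}$ in this range.

The same bound holds under the Gaussian law, and $\int H_s^2$ is the same under both laws. So the characteristic function of $\mu$ is within $e^{-c\ell}$ of $e^{-t^2/2}$ for $|t|\le2(1-\tau)\sqrt\ell$. Applying (8) to $\mu$ and using Step 1,
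$$d_K(S_0)\le\frac1{1-\tau}\sqrt{\frac\pi{8\ell}}+o(\delta)\le\frac{1-2\tau}{1-\tau}\,\delta+o(\delta)<\delta.\qquad∎$$

### A.5 Proof of Proposition 5.1

The Airy function is positive on $[-2,\infty)$ and bounded in absolute value by $0.54$. It satisfies $\int_{\mathbb R}e^{zy}\mathrm{Ai}(y)\,dy=e^{z^3/3}$ for $\operatorname{Re}z>0$ (DLMF, §9.9 and 9.10.13).

For a skewness $s>0$, put $p=(2s^2)^{-1/3}$. Under the finite signed measure $e^{py-p^3/3}\mathrm{Ai}(y)\,dy$, the variable $x=(y-p^2)/\sqrt{2p}$ has Fourier transform $\exp(-t^2/2+s(it)^3/6)$. With these signed measures as standardized sources, the three models of Section 3 give the same signed law of $(X,Y)$.

Restrict each source measure to $y>-2$ and normalize it. This gives a probability law. The required skewnesses are $0.1$, $0.1/\sqrt2$ and $1.1/(9\sqrt2)$, so $50\le p^3\le100$. The absolute mass removed is at most
$$0.54\,e^{-p^3/3-2p}/p<\beta:=6\times10^{-12}.$$
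On the removed part, $|x|\le8+|y+2|$, so its absolute moments up to degree three are below $10^3\beta$. This proves the statement about means, variances and skewnesses.

Each source changes by at most $2\beta$ in $L^1$. Each joint law therefore changes by at most $6\beta(1+2\beta)^2$ in $L^1$. Any two of the three laws are thus at total variation distance at most $6\beta(1+2\beta)^2<4\times10^{-11}$. For $10^9$ observations the distances are at most $0.04$, so the three success probabilities of any procedure sum to at most $1.08$. ∎
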